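# A short convergence proof for Anderson accelerated value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of Li's theorem that Anderson accelerated value iteration (A2VI) converges locally at a $\gamma$-linear rate when the optimal policy is unique. Prescribing a Bellman residual amounts to perturbing the rewards, and a small perturbation does not change the optimal policy. The inverse of the residual map is therefore affine near zero, so the vector minimized by A2VI is exactly the residual of the mixed value. The argument estimates neither the weights nor the position of the mixed value. It makes the boxing constraint unnecessary and gives a convergence radius independent of the memory length. We also give short proofs of the two companion theorems on A2VI with the rejection step.

**Keywords** Markov decision process, value iteration, Anderson acceleration, Bellman residual, linear convergence

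## 1 Introduction

Value iteration (VI) solves a discounted Markov decision process (MDP) by repeatedly applying the Bellman operator [1]. Anderson acceleration [2, 3] tries to speed up such an iteration by mixing recent iterates, with weights that make the same mixture of their residuals small. Geist and Scherrer [4] tested this idea on VI. Li [5] studied the variant A2VI and proved that it converges locally at rate $\gamma$, the discount factor, if the optimal policy is unique and the weights lie in a box. Two further theorems in [5] concern a version with a rejection step.

The difficulty in the local theorem is that the weights may be large and of either sign, so the mixed value might leave the region where the Bellman operator is affine. The proof in [5] constructs this region and bounds the error of the mixed value term by term, using the box. It then checks that the next iterate also stays in the region, and finds its residual by a matrix computation.

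In this paper, we work with the inverse of the residual map, which is affine on a ball of *residuals*. The mixed residual cannot leave this ball, because the algorithm minimizes its norm. The two localization estimates and the matrix computation are then replaced by one identity, Eq. (6) below. We obtain all three theorems of [5], each under weaker hypotheses.

## 2 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be an MDP with finitely many states and actions and with $0\le\gamma<1$. A policy $\pi:\mathcal S\to\mathcal A$ has transition matrix $P_\pi$, reward vector $r_\pi$ and value $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. It is optimal if $v^\pi\ge v^{\pi'}$ for all $\pi'$. Inequalities and maxima of vectors are componentwise, and $\|\cdot\|$ is the infinity norm. The Bellman operator and the Bellman residual are

$$\Gamma(v)=\max_\pi\,(r_\pi+\gamma P_\pi v),\qquad B(v)=\Gamma(v)-v.$$

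We write $V_B=\{v\mid B(v)\ge0\}$.

We use only the following textbook facts [1, Chapter 6], which are also taken for granted in [5]. In every such MDP, $\Gamma$ preserves order and is a $\gamma$-contraction. An optimal policy exists, and its value $v^*$ is the unique fixed point of $\Gamma$.

Applying the contraction property to the pair $\Gamma(v),v$ gives

$$\|B(\Gamma(v))\|\le\gamma\|B(v)\|. \tag{1}$$

Applying it in $B(v)=(\Gamma(v)-\Gamma(v^*))-(v-v^*)$ gives

$$(1-\gamma)\|v-v^*\|\le\|B(v)\|\le(1+\gamma)\|v-v^*\|. \tag{2}$$

## 3 Anderson accelerated value iteration

### 3.1 The algorithm

Fix a memory length $k$ and an initial value $v^{(0)}$. At step $t\ge1$, A2VI chooses weights $\alpha_1,\dots,\alpha_k$ that depend on $t$ and sum to one. They define the mixed value and the mixed residual

$$w^{(t)}=\sum_i\alpha_i v^{(t-i)},\qquad y^{(t)}=\sum_i\alpha_iB(v^{(t-i)}). \tag{3}$$

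The next iterate is $v^{(t)}=\Gamma(w^{(t)})$.

For $t<k$ the algorithm takes a *plain step*: $\alpha=e_1=(1,0,\dots,0)$, and terms with zero weight are omitted. For $t\ge k$ it takes any weights that minimize $\|y^{(t)}\|$ subject to one of the following constraints:

- total space: no further condition;
- boxing: $|\alpha_i|\le m$ for all $i$, where $m\ge1$;
- convex combination: $\alpha_i\ge0$ for all $i$;
- extrapolation: $\alpha_i\le0$ for all $i\ge2$, and hence $\alpha_1\ge1$.

In the version with the *rejection step*, these weights are accepted if $w^{(t)}\in V_B$, and a plain step is taken otherwise.

Since $e_1$ is always feasible, every step of every version satisfies

$$\|y^{(t)}\|\le\|B(v^{(t-1)})\|. \tag{4}$$

### 3.2 The norm and the box

The statements in [5] do not specify the norm being minimized or the range of $m$. The proofs there use (4), which presupposes the infinity norm and $m\ge1$, as above. The following example, which is not used later, shows that neither convention can be dropped.

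Take two states, one action, zero rewards, $\gamma=3/4$ and $k=2$, and let both states move to the first. Then $v^*=0$. For any $\varepsilon>0$, start from $v^{(0)}=-\varepsilon(4,3)$, so that $B(v^{(0)})=\varepsilon(1,0)$ and $B(v^{(1)})=\frac{3\varepsilon}{4}(1,1)$. The weights $(1-a,a)$ give

$$y^{(2)}=\tfrac{\varepsilon}{4}(3+a,\;3-3a),\qquad \|B(v^{(2)})\|=\tfrac{3\varepsilon}{16}|3+a|,\qquad \|v^{(2)}\|=\tfrac{3\varepsilon}{4}|3+a|.$$

Theorem 1 below bounds these two norms by $9\varepsilon/16$ and $9\varepsilon/4$, and both bounds fail when $a>0$. Euclidean minimization selects $a=3/5$, while a box with $m<1$ forces $a>0$.

## 4 Theoretical analysis

We first determine the value that has a prescribed small residual.

**Lemma 1.** Suppose that $\pi^*$ is the only optimal policy. Then there are $\rho>0$ and an affine map $F$ such that, for all $v$ and all $y$ with $\|y\|\le\rho$,

$$B(v)=y\iff v=F(y). \tag{5}$$

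*Proof.* The equation $B(v)=y$ reads $v=\max_\pi(r_\pi-y+\gamma P_\pi v)$. Its only solution is the optimal value of the MDP with rewards $r(s,a)-y(s)$. In that MDP, a policy $\pi$ has value $F_\pi(y)=(I-\gamma P_\pi)^{-1}(r_\pi-y)$, which is affine in $y$.

At $y=0$, each $\pi\ne\pi^*$ has a strictly smaller value than $\pi^*$ in some state. By continuity, these finitely many strict inequalities persist on a ball $\|y\|\le\rho$. There only $\pi^*$ can be optimal, so (5) holds with $F=F_{\pi^*}$. ∎

The main theorem follows.

**Theorem 1.** Suppose that the optimal policy is unique. There is a $\delta>0$, depending only on the MDP, such that every version of A2VI started with $\|v^{(0)}-v^*\|\le\delta$ satisfies, for all $t\ge1$,

(i) $\|B(v^{(t)})\|\le\gamma\|B(v^{(t-1)})\|$;

(ii) $\|v^{(t)}-v^*\|\le\dfrac{\gamma^t}{1-\gamma}\|B(v^{(0)})\|$.

*Proof.* Let $\delta=\rho/(1+\gamma)$, so that $\|B(v^{(0)})\|\le\rho$ by (2). Assume that (i) holds at all steps before $t$. Then $B(v^{(0)}),\dots,B(v^{(t-1)})$ have norm at most $\rho$, and by (4) so does $y^{(t)}$. Thus (5) applies to all these vectors. Since $F$ is affine and the weights sum to one,

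$$w^{(t)}=\sum_i\alpha_iF\big(B(v^{(t-i)})\big)=F(y^{(t)}),\qquad\text{that is,}\qquad B(w^{(t)})=y^{(t)}. \tag{6}$$

Now (1) and (4) give $\|B(v^{(t)})\|\le\gamma\|y^{(t)}\|\le\gamma\|B(v^{(t-1)})\|$. This proves (i), and (ii) follows from (i) and (2). ∎

Theorem 1 of [5] is the case of the boxing constraint without rejection. The proof above applies to any weights that sum to one and satisfy (4), so it also allows inexact minimization and unbounded memory.

**Remark.** An explicit radius is also available. Let $\gamma>0$ and $|\mathcal A|\ge2$, and put

$$Q_v(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v(s'),\qquad \Delta=\min_{s,\;a\ne\pi^*(s)}\big(v^*(s)-Q_{v^*}(s,a)\big).$$

Then $\Delta>0$, since a tie would give a second optimal policy. If $\|y\|\le\rho:=(1-\gamma)\Delta/(2\gamma)$, then $u=F_{\pi^*}(y)$ is within $\Delta/(2\gamma)$ of $v^*$, and $Q_u$ is within $\Delta/2$ of $Q_{v^*}$. Hence $\pi^*$ attains the maximum in $\Gamma(u)$, and $u$ is the unique solution of $B(u)=y$. So this $\rho$ works in Lemma 1, and we may take

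$$\delta=\frac{(1-\gamma)\Delta}{2\gamma(1+\gamma)}.$$

The radius produced by the proof in [5] is smaller by a factor of at least $3km/2$.

We turn to the rejection step, where the optimal policy need not be unique. Since $\Gamma$ preserves order, it maps $V_B$ into itself. Each $w^{(t)}$ either equals $v^{(t-1)}$ or has been accepted as a member of $V_B$. Therefore

$$v^{(0)}\in V_B\ \Longrightarrow\ v^{(t)}\in V_B\quad\text{for all }t. \tag{7}$$

For convex weights, an inequality takes the place of (6).

**Theorem 2.** With the rejection step and the convex combination constraint, conclusions (i) and (ii) of Theorem 1 hold for every MDP and every $v^{(0)}$. If $v^{(0)}\in V_B$, then all iterates lie in $V_B$.

*Proof.* Each component of $B$ is a maximum of affine functions, hence convex. An accepted step therefore satisfies

$$0\le B(w^{(t)})\le y^{(t)},$$

and (4) gives $\|B(w^{(t)})\|\le\|B(v^{(t-1)})\|$. A plain step satisfies this last bound with equality. Now (1) gives (i), and (2) gives (ii). The final assertion is (7). ∎

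For extrapolation, each step is at least as good as a step of VI.

**Theorem 3.** With the rejection step and the extrapolation constraint, if $v^{(0)}\in V_B$, then for all $t\ge1$,

(i) $v^{(t)}\in V_B$ and $v^{(t-1)}\le v^{(t)}\le v^*$;

(ii) $\|v^*-v^{(t)}\|\le\gamma\|v^*-v^{(t-1)}\|$.

*Proof.* All iterates lie in $V_B$ by (7). For $v\in V_B$ the sequence $v,\Gamma(v),\Gamma^2(v),\dots$ increases to $v^*$, so $v\le v^*$. If $v^{(0)}\le\dots\le v^{(t-1)}$, then

$$w^{(t)}-v^{(t-1)}=\sum_{i\ge2}(-\alpha_i)\big(v^{(t-1)}-v^{(t-i)}\big)\ge0,$$

and so $v^{(t)}\ge\Gamma(v^{(t-1)})\ge v^{(t-1)}$. This proves (i) by induction. It also gives $0\le v^*-v^{(t)}\le\Gamma(v^*)-\Gamma(v^{(t-1)})$, and (ii) follows by contraction. ∎

In [5], the rate in Theorem 2 is obtained only for $v^{(0)}\in V_B$, and Theorem 3 carries the additional hypothesis $v^{(0)}\ge0$.

## 5 Related work

The closest work is Li [5], to which the algorithm and the original forms of Theorems 1–3 are due. We know of no other proof of those theorems. Lemma 1 of [5] says that $\Gamma$ is affine near $v^*$. Our Lemma 1 describes the same affine piece in terms of residuals, and this change of variable is what removes the localization estimates. The convexity used for Theorem 2 also appears in [5]. By applying it to $w^{(t)}$, where the rejection test supplies the lower bound, we obtain the rate without a comparison of greedy policies or the invariance of $V_B$. The observation (7) and the proof of Theorem 3 are condensed forms of Li's monotonicity arguments.

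Toth and Kelley [6] proved residual contraction for Anderson acceleration of a globally affine contraction, with no bound on the weights. The comparison (4) with $e_1$ is taken from their argument. For globally affine maps the identity $B(w^{(t)})=y^{(t)}$ is immediate, and Geist and Scherrer [4] give it as the motivation for the method. For nonlinear maps and general memory, the local theorem of [6] assumes bounded weights and gives only an R-linear rate, as does its extension to nonsmooth problems in [7]. These results do not yield Theorem 1(i). Some structure beyond contraction is needed to pass from the mixed residual to the true one: Quartz et al. [8] construct smooth contractions for which standard Anderson acceleration has vanishing mixed residuals and diverging iterates.

Both ideas behind our proof have classical antecedents. Secant methods can be read as affine interpolation of the inverse map [9], and type-II Anderson acceleration is known to build a multisecant model of the inverse Jacobian [10]. The persistence of a unique optimal policy is the MDP counterpart of a standard fact in linear programming: a unique optimal vertex survives small changes of the objective. Our contribution is to combine these observations in the analysis of A2VI.

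## 6 Conclusion

We have derived the local convergence of A2VI from the fact that a value is an affine function of its Bellman residual whenever that residual is small. The proof needs no bound on the weights, and its radius depends only on the MDP. With the rejection step, convexity or monotonicity gives the rate directly. We make no claim about A2VI without rejection when the initial value is far from $v^*$ or the optimal policy is not unique.
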